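# Counting and Computing the Real Eigenvalues of Hermitian Matrix Polynomials with Small Scaled Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertia of an $n\times n$ Hermitian matrix polynomial $P(\lambda)$ along the real axis locates the real eigenvalues across which it changes and decides whether $P$ is hyperbolic. We show that, for fixed degree, this inertia can be computed for all real $\lambda$ at once in working precision. At each $\lambda$ the backward error is Hermitian, diagonal, and small relative to a separate diagonal scaling of each coefficient. No definiteness, regularity, or conditioning is assumed. The algorithm calls a normwise backward stable solver for unstructured pencils, such as QZ. If that solver is counted as cubic, and there is no overflow or underflow, the cost in $t$-bit arithmetic is $O(tn^3+t^2n^2)$, however strongly the coefficients are graded. We deduce an algorithm that certifies and solves hyperbolic problems of any fixed degree whose margin of hyperbolicity exceeds the error level. For an overdamped quadratic with positive diagonal entries, each computed eigenvalue is exact after small relative changes to those entries alone. All $2n$ eigenvalues then have high relative accuracy if the coefficients are well conditioned after separate diagonal scalings and the damping is not nearly critical.

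**Key words.** Hermitian matrix polynomial, hyperbolic, overdamped, inertia, structured backward error, high relative accuracy, graded matrix, QZ algorithm

**AMS subject classifications.** 15A18, 15A22, 65F15, 65G50

## 1. Introduction

Consider a matrix polynomial with Hermitian coefficients,

$$P(\lambda)=\sum_{j=0}^{\ell}\lambda^jA_j,\qquad A_j=A_j^*\in\mathbb C^{n\times n},\quad \ell\ge1. \tag{1.1}$$

We call $\lambda$ an eigenvalue if $P(\lambda)$ is singular, and $\infty$ an eigenvalue if $A_\ell$ is singular. The real eigenvalues include the decay rates of nonoscillatory motions of damped systems and the frequencies of gyroscopic systems. In the following class every eigenvalue is real. Inequalities between Hermitian matrices refer to the positive semidefinite ordering.

**Definition 1.1.** *$P$ is hyperbolic if $A_\ell>0$ and $x^*P(\lambda)x$ has $\ell$ distinct real zeros for each $x\ne0$. A hyperbolic quadratic $Q(\lambda)=\lambda^2A+\lambda B+C$ with $B>0$ and $C\ge0$ is overdamped.*

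Masses, dampers, and springs may each range over many orders of magnitude, in unrelated ways. We therefore measure errors against a separate scale for every coordinate of every coefficient.

**Definition 1.2.** *Diagonal matrices $W_j=\operatorname{diag}(w_{j1},\dots,w_{jn})\ge0$, with $W_0,W_\ell>0$, are weights for $P$ if $|(A_j)_{pq}|^2\le w_{jp}w_{jq}$ for all $j,p,q$.*

The choice $W_j=\|A_j\|_2I$ gives the usual normwise measure. When $A_j\ge0$ we may take the much finer weight $W_j=\operatorname{diag}(A_j)$.

This work asks whether the real eigenvalues can be found, and hyperbolicity tested, with Hermitian backward errors that are small relative to any given weights and at a cost cubic in $n$.

Guo, Higham, and Tisseur [11] detect overdamping by cyclic reduction, which supplies a point $\mu$ with $Q(\mu)<0$. They then reduce the shifted quadratic to a Hermitian matrix of order $2n$. The computed eigenvalues are real, but the reduction inverts a Cholesky factor of $A$, and undoing the shift can destroy eigenvalues much smaller than $|\mu|$. Other approaches include Veselić's $J$-orthogonal Jacobi method [23], the arc algorithm [12], and the test of Niendorf and Voss [20] for arbitrary degree.

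For general quadratics, scaling followed by the QZ algorithm can give small normwise backward errors [13], [24]. Higher degrees are treated in [9], [21], [22]. These errors are neither Hermitian nor small relative to a grading. Reality cannot be restored by a threshold on the imaginary parts. With unit roundoff $u$, a real eigenvalue in a Jordan block of order three can be pushed a distance $u^{1/3}$ from the axis, while a well conditioned conjugate pair at distance $u^{1/2}$ is truly nonreal. Methods for Hamiltonian problems, such as [2], retain the symmetry of the spectrum, again with normwise error bounds.

More is known for linear definite problems. Chandrasekaran [3] gives a normwise stable method for symmetric definite pencils. High relative accuracy is attained for positive definite matrices by Demmel and Veselić [4], for pairs of them by Drmač [7], and for indefinite matrices given by an accurate rank revealing factorization in [5]. Barlow and Demmel [1] obtain scaled error bounds by bisection on inertias, and bisection extends to hyperbolic polynomials [15]. For a dense problem, however, it needs at least of order $n^4$ operations to find all the eigenvalues. For a general Hermitian problem, inertias at sample points give only lower bounds on the number of real eigenvalues [19].

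Our main result, Theorem 5.2, applies to every Hermitian $P$ of fixed degree and every set of weights. It produces a step function that gives the negative inertia of $P(\lambda)$, for every real $\lambda$, up to a perturbation between $\pm\epsilon\sum_j|\lambda|^jW_j$. Here $\epsilon=O(n^3\eta\log 2n)$, where $\eta$ is the normwise backward error of standard routines, among them a solver for unstructured pencils. Counting that solver as cubic, the cost in $t$-bit arithmetic is $O(tn^3+t^2n^2)$. We know of no earlier method that is cubic in $n$ and has such a guarantee, even for overdamped quadratics. The perturbation may differ from one eigenvalue to the next, and we do not compute eigenvectors or nonreal eigenvalues.

Section 2 fixes the computational model. In section 3 we add a small imaginary multiple of the weights to $P$. The phase of the resulting determinant counts negative eigenvalues, and it is insensitive to smaller perturbations even when they are not Hermitian. In section 4 we use this freedom to approximate the phase at every scale by unitary deflation. Section 5 gives the algorithm and proves the main theorem. Hyperbolic and overdamped problems are treated in section 6, and section 7 has concluding remarks.

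## 2. Preliminaries

We use the standard model of binary floating point arithmetic [14], with $t$-bit significands, $u=2^{-t}$, and no overflow or underflow. A square root, an operation on exponents, and the argument of a complex number (with absolute error $O(u)$) each count as one operation. The $A_j$ and $W_j$ have floating point entries. Constants implied by $O(\cdot)$ depend only on $\ell$.

Put $N=(3\ell+1)n$. We need three routines for matrices with at most $N$ columns, and $\eta\ge Nu$ denotes a common bound on their errors.

**(K1)** Given $F\in\mathbb C^{a\times m}$ with $a\le m$, and $G$ with $m$ columns, the first routine returns a lower triangular $L$ and a matrix $G'$ such that

$$\left(\begin{bmatrix}F\\G\end{bmatrix}+\Delta\right)Z=\begin{bmatrix}[\,L\ \ 0\,]\\G'\end{bmatrix},\qquad \|\Delta\|_F\le\eta\left\|\begin{bmatrix}F\\G\end{bmatrix}\right\|_F,$$

for some unitary $Z$ with $\det Z=1$.

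**(K2)** Given $X,Y\in\mathbb C^{m\times m}$, the second returns numbers $\alpha_r,\beta_r$ such that

$$\det\bigl(s(X+\Delta X)-(Y+\Delta Y)\bigr)\equiv\prod_{r=1}^m(s\alpha_r-\beta_r),\qquad \|[\Delta X\ \ \Delta Y]\|_F\le\eta\|[X\ \ Y]\|_F.$$

**(K3)** The third returns the eigenvalues of a Hermitian $F\in\mathbb C^{n\times n}$ with absolute errors at most $\eta\|F\|_F$.

Plane rotations provide (K1) [14, Sec. 19.6]. Tridiagonalization and bisection provide (K3) in $O(n^3+tn^2)$ operations. The QZ algorithm [18], implemented with rotations of determinant one, provides (K2). When QZ takes its usual $O(m)$ sweeps, it costs $O(m^3)$ and $\eta$ is $u$ times a low degree polynomial in $N$. This bound on the sweeps is not a theorem, so we report the calls to (K2) separately.

For real $\lambda$ define

$$W(\lambda)=\sum_{j=0}^\ell|\lambda|^jW_j,\qquad T(\lambda)=W(\lambda)^{-1/2}P(\lambda)W(\lambda)^{-1/2}. \tag{2.1}$$

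The matrix $T(\lambda)$ has the inertia of $P(\lambda)$, and $T$ extends continuously to $[-\infty,\infty]$. Denote its eigenvalues by $\theta_1(\lambda)\le\dots\le\theta_n(\lambda)$.

**Definition 2.1.** *An integer $k\in[0,n]$ is an $\epsilon$-count of a Hermitian matrix with eigenvalues $\theta_1\le\dots\le\theta_n$ if*

$$\theta_k<\epsilon,\qquad \theta_{k+1}>-\epsilon,$$

*where $\theta_0=-\infty$ and $\theta_{n+1}=\infty$. An $\epsilon$-profile of $T$ consists of points $-\infty=\tau_0<\tau_1\le\dots\le\tau_q<\tau_{q+1}=\infty$ and integers $k_0,\dots,k_q$ such that $|k_i-k_{i-1}|=1$ and $k_i$ is an $\epsilon$-count of $T(\lambda)$ for all $\lambda\in[\tau_i,\tau_{i+1}]$. We call $\tau_i$ a $k$-crossing if $\{k_{i-1},k_i\}=\{k-1,k\}$.*

Thus $k_i$ lies between the numbers of negative eigenvalues of $P(\lambda)+\epsilon W(\lambda)$ and of $P(\lambda)-\epsilon W(\lambda)$. The direction of a crossing plays the role of the sign characteristic [10]. The next lemma shows that every crossing has a small structured backward error and that no significant change of sign is missed.

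**Lemma 2.2.** *Let an $\epsilon$-profile of $T$ be given.*

(a) *If $\tau$ is a $k$-crossing then $\theta=\theta_k(\tau)$ satisfies $|\theta|<\epsilon$, and the $k$th smallest eigenvalue of $\widetilde P(\tau)$ is zero, where*

$$\widetilde P(\lambda)=\sum_{j=0}^\ell\lambda^j(A_j-\theta\varsigma^jW_j) \tag{2.2}$$

*and $\varsigma=\pm1$ satisfies $\varsigma\tau\ge0$.*

(b) *If $\theta_k\ge\epsilon$ at one end of a closed interval and $\theta_k\le-\epsilon$ at the other, then the interval contains a $k$-crossing.*

*Proof.* For (a), both $k-1$ and $k$ are $\epsilon$-counts at $\tau$, and $\widetilde P(\tau)$ is congruent to $T(\tau)-\theta I$. For (b), every count at the first end is less than $k$, and every count at the second is at least $k$. $\square$

Hyperbolicity can also be read from $T$.

**Lemma 2.3.** *$P$ is hyperbolic if and only if there are points $\infty\ge\mu_0>\dots>\mu_\ell\ge-\infty$ with $(-1)^jT(\mu_j)>0$. In that case $\theta_k$ has exactly one zero in $(\mu_j,\mu_{j-1})$. With the eigenvalues of $P$ ordered $\lambda_1\ge\dots\ge\lambda_{n\ell}$, this zero is $\lambda_{(j-1)n+k}$ for odd $j$ and $\lambda_{jn+1-k}$ for even $j$.*

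*Proof.* Necessity is the separation of the spectral zones of a hyperbolic polynomial [17, Sec. 31]. Conversely, by continuity we may take the $\mu_j$ finite. Then $x^*P(\lambda)x$ alternates in sign at these points, so it has $\ell$ distinct real zeros and a positive leading coefficient.

Each $\theta_k$ vanishes in each of the $\ell$ intervals. This accounts for $n\ell$ eigenvalues counted with geometric multiplicity, so there are no further zeros. Their order follows from $\theta_1\le\dots\le\theta_n$. $\square$

## 3. Inertia from the phase of a determinant

The starting point is a smoothed count of negative eigenvalues. The idea is familiar from Krein's formula for the spectral shift function [16].

**Lemma 3.1.** *Let $F$ be Hermitian with eigenvalues $\theta_1\le\dots\le\theta_n$, let $\delta>0$, and put*

$$\phi=\frac1\pi\sum_{p=1}^n\arg(\theta_p+i\delta),\qquad \arg\in(0,\pi). \tag{3.1}$$

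*Every integer $k$ with $|k-\phi|\le0.9$ is a $4n\delta$-count of $F$.*

*Proof.* Each eigenvalue contributes a number in $(0,1)$ to $\phi$, so $0\le k\le n$. The contribution is at most $1/(4\pi n)$ if $\theta_p\ge4n\delta$, and at least $1-1/(4\pi n)$ if $\theta_p\le-4n\delta$. Hence $\theta_k\ge4n\delta$ would give $\phi\le k-1+1/(4\pi)<k-0.9$. Similarly, $\theta_{k+1}\le-4n\delta$ would give $\phi>k+0.9$. $\square$

The number $\pi\phi$ is an argument of $\det(F+i\delta I)$, and $\|(F+i\delta I)^{-1}\|_2\le1/\delta$. Any perturbation much smaller than $\delta/n$ therefore changes this argument only slightly, whether or not it is Hermitian.

To exploit this we need a linearization that keeps the bound $O(1/\delta)$ at every scale. Until section 5 we consider $\lambda=\omega^2$ with $\omega\ge0$. We first make the weights log-concave in $j$, a coordinatewise form of tropical scaling [9].

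**Lemma 3.2.** *In $O(n)$ operations one can find matrices $R_j=\operatorname{diag}(r_{jp})$, whose diagonal entries are powers of $2$, such that $\rho_{jp}=r_{j-1,p}/r_{jp}$ is nondecreasing in $j$ and*

$$R_j^2\ge nW_j,\qquad \widehat W(\lambda):=\sum_j\lambda^jR_j^2\le O(n)\,W(\lambda)\quad(\lambda\ge0).$$

*Proof.* Fix $p$. Choose integers $e_j$ with $nw_{jp}\le4^{e_j}\le16nw_{jp}$, taking $e_j=-\infty$ if $w_{jp}=0$. The least concave majorant $\bar e_j$ of this sequence is finite because $e_0$ and $e_\ell$ are. Set

$$h_0=e_0,\qquad h_j=h_{j-1}+\lceil\bar e_j-\bar e_{j-1}\rceil,\qquad r_{jp}=2^{h_j}.$$

Then $h_j$ is concave and $\bar e_j\le h_j\le\bar e_j+\ell$. Moreover, $\bar e_j+j\log_2\omega$ is a convex combination of the numbers $e_a+a\log_2\omega$. Thus

$$\omega^jr_{jp}\le2^{\ell+2}n^{1/2}\max_a\omega^aw_{ap}^{1/2}.\qquad\square$$

Define

$$H=\bigoplus_{j=0}^\ell R_j^{-1}A_jR_j^{-1},\qquad V(\omega)=\begin{bmatrix}R_0\\ \omega R_1\\ \vdots\\ \omega^\ell R_\ell\end{bmatrix}\widehat W(\omega^2)^{-1/2}.$$

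The matrix $H$ is formed exactly and $\|H\|_2\le1$. Also $V^TV=I$, and

$$\widehat T(\omega):=V^THV=\widehat W(\omega^2)^{-1/2}P(\omega^2)\widehat W(\omega^2)^{-1/2}. \tag{3.2}$$

Let $\phi(\omega)$ be (3.1) for $F=\widehat T(\omega)$. It is continuous on $[0,\infty]$.

For $\omega>0$ and $\rho\ge0$ write

$$\sigma(\omega,\rho)=\frac{\omega}{(\omega^2+\rho^2)^{1/2}},\qquad \gamma(\omega,\rho)=\frac{\rho}{(\omega^2+\rho^2)^{1/2}}.$$

Let $\Sigma_0$ and $\Gamma_0$ be the diagonal matrices of order $n\ell$ with entries $\sigma(\omega,\rho_{jp})$ and $\gamma(\omega,\rho_{jp})$, arranged in blocks $j=1,\dots,\ell$. Let $\Pi_0=[\,I_{n\ell}\ \ 0\,]$ and $\Pi_1=[\,0\ \ I_{n\ell}\,]$, each with $n(\ell+1)$ columns. We use the $N\times N$ matrix

$$M(\omega)=\begin{bmatrix}H+i\delta I&\Pi_0^T&-\Pi_1^T\\ K&0&0\\0&-\Gamma_0&\Sigma_0\end{bmatrix},\qquad K=\Sigma_0\Pi_0-\Gamma_0\Pi_1. \tag{3.3}$$

This is a scaled block Kronecker pencil [6], enlarged so that each row depends on $\omega$ through a single ratio $\omega/\rho$.

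**Lemma 3.3.** *For $\omega>0$ and $0<\delta\le1$, the number $(-1)^{n\ell}\det M(\omega)$ is a positive multiple of $\det(\widehat T(\omega)+i\delta I)$, and $\|M(\omega)^{-1}\|_2=O(1/\delta)$.*

*Proof.* We have $KV=0$ by the definition of $\rho_{jp}$. Up to permutations, $K$ is a direct sum over $p$ of $\ell\times(\ell+1)$ bidiagonal matrices. Row $j$ of the $p$th summand has $\sigma(\omega,\rho_{jp})$ in column $j-1$ and $-\gamma(\omega,\rho_{jp})$ in column $j$.

Let $j_0$ be the number of $j$ with $\rho_{jp}\le\omega$, and delete column $j_0$. Since $\rho_{jp}$ is monotone, what remains is the direct sum of an upper and a lower bidiagonal matrix in which the larger entry of each row is on the diagonal. It has the form $D(I-F)$ with $\|D^{-1}\|_2\le\sqrt2$, $\|F\|_2\le1$, and $F^\ell=0$. Hence $K$ has full row rank and its pseudoinverse satisfies $\|K^+\|_2\le\sqrt2\,\ell$. The real matrix $U=[\,V\ \ K^+]$ is therefore nonsingular, with norm $O(1)$.

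Multiply the last two block columns of $M$ by $\left[\begin{smallmatrix}\Sigma_0&-\Gamma_0\\ \Gamma_0&\Sigma_0\end{smallmatrix}\right]$, which is orthogonal with determinant one. The result is

$$\begin{bmatrix}M_0&G\\0&I\end{bmatrix},\qquad M_0=\begin{bmatrix}H+i\delta I&K^T\\K&0\end{bmatrix},\qquad\|G\|_2\le2.$$

Furthermore,

$$(U\oplus I)^TM_0(U\oplus I)=\begin{bmatrix}\widehat T+i\delta I&G_{12}&0\\G_{21}&G_{22}&I\\0&I&0\end{bmatrix},$$

where the blocks $G_{ab}$ have norm $O(1)$. The last matrix has determinant $(-1)^{n\ell}\det(\widehat T+i\delta I)$. Solving with its third, first, and second block rows, in that order, shows that its inverse has norm $O(1/\delta)$. Both assertions follow. $\square$

## 4. Approximating the phase at every scale

We can write (3.3) as

$$M(\omega)=\Sigma(\omega)X-\Gamma(\omega)Y,\qquad \Sigma=\operatorname{diag}(\sigma(\omega,\rho_r)),\quad \Gamma=\operatorname{diag}(\gamma(\omega,\rho_r)), \tag{4.1}$$

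with constant $X$ and $Y$ of Frobenius norm $O(n^{1/2})$. In the first block row we take $\rho_r=0$ and zero rows of $Y$. Every other $\rho_r$ is a power of $2$.

One call to (K2) can treat an interval $[2^e,2^{e+1}]$. There may be of order $nt$ relevant intervals, so we must first reduce the order of the pencil on each of them.

### 4.1. Deflation

Say that row $r$ is *active* on an interval $J$ if the interior of $J$ meets $(u\rho_r,\rho_r/u)$. Let $x_r$ and $y_r$ be the rows of $X$ and $Y$. If row $r$ is inactive, then either $\gamma\le u$ throughout $J$ or $\sigma\le u$ throughout $J$. We *freeze* the row by replacing it with $x_r$ in the first case and with $-y_r$ in the second. This changes it by at most $u(\|x_r\|_2+\|y_r\|_2)$.

Divide $(0,\infty)$ into *bands* $[2^{at},2^{(a+1)t}]$, $a\in\mathbb Z$. The *load* of a band is its number of active rows, and the load of a union of bands is the sum of their loads. A row is active on at most three bands, so the total load is at most $3N$.

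We build a tree with root $(0,\infty)$. A node of load zero is a leaf. A node of positive load is split into a median band of positive load, which is a leaf, and the parts to its left and right, each with at most half the load. The depth is $O(\log2n)$, and the leaves cover $(0,\infty)$.

A node $J$ with $m$ active rows stores a scalar $d_J$ and $m\times m$ matrices $X_J,Y_J$. Let $M_J(\omega)$ be formed from these as in (4.1), with the $\rho_r$ of the active rows. To pass from $J$ to a child $J'$ we do the following.

1. Freeze the rows of $M_J$ that are inactive on $J'$, and collect them in $F$.
2. Stack the remaining rows of $X_J$ and of $Y_J$ in $G$, and apply (K1).
3. Read $X_{J'}$ and $Y_{J'}$ from the columns of $G'$ that lie below the zero block.
4. Set $d_{J'}=\pm d_J\det L$, using the sign of the permutation that moves the frozen rows to the top.

The root is obtained by the same step from $X$, $Y$, and $d=1$. An empty matrix has determinant one.

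At depth $a$ there are at most $2^a$ nodes to split, each with at most $3N/2^a$ active rows. The whole tree therefore costs

$$O\Bigl(\sum_{a\ge0}2^a(3N/2^a)^3\Bigr)=O(n^3)$$

operations.

**Lemma 4.1.** *Assume $\eta\log2n\le1$. At every node, $X_J$ and $Y_J$ have Frobenius norm $O(n^{1/2})$. For every $\omega\in J$ and every matrix $E'$ of the same order as $M_J$, there is an $E$ with*

$$\|E\|_F\le\|E'\|_F+O(n^{1/2}\eta\log2n)$$

*such that*

$$\det(M(\omega)+E)=d_J\,(1+O(nu))\det(M_J(\omega)+E').$$

*If $M(\omega)+E$ is nonsingular, then also $\|(M_J(\omega)+E')^{-1}\|_2\le\|(M(\omega)+E)^{-1}\|_2$.*

*Proof.* One step multiplies the joint Frobenius norm of the stored matrices by at most $1+\eta$. This gives the first assertion.

Consider a step from $J$ to $J'$, with $\omega\in J'$ and row permutation $\Pi$. The freezing error and the error in (K1) combine into a matrix $E_1$ with $\|E_1\|_F=O(n^{1/2}\eta)$ such that

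$$\Pi\,(M_J(\omega)+E_1)\,Z=\begin{bmatrix}L&0\\ *&M_{J'}(\omega)\end{bmatrix}.$$

Adding $E'$ to the trailing block amounts to adding $\Pi^T(0\oplus E')Z^*$ to $E_1$, and this matrix has the same norm as $E'$. Taking determinants gives the required identity for one step. The inverse of the trailing block is a submatrix of the inverse of the whole matrix, which gives the inequality.

Now apply these facts along the $O(\log2n)$ steps leading to the node. The factor $1+O(nu)$ accounts for rounding in the at most $N$ multiplications that form $d_J$. $\square$

### 4.2. Factored determinants

Cut each leaf $J$ of positive load into its $t$ *windows* $[2^e,2^{e+1}]$. On a window put $s=2^{-e}\omega\in[1,2]$ and apply (K2) to

$$X'=\operatorname{diag}\Bigl(\frac{2^e}{\max(2^e,\rho_r)}\Bigr)X_J,\qquad Y'=\operatorname{diag}\Bigl(\frac{\rho_r}{\max(2^e,\rho_r)}\Bigr)Y_J.$$

These matrices are formed exactly. The orders $m$ of the calls satisfy

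$$\sum m^3\le3tN^3,\qquad \sum m^2\le3tN^2. \tag{4.2}$$

The windows and the leaves of load zero will be called *pieces*. On each piece define

$$f(\omega)=(-1)^{n\ell}d_J\prod_r(s\alpha_r-\beta_r),$$

where the product is empty on a leaf of load zero.

**Theorem 4.2.** *Let $c\,n\eta\log2n\le\delta\le1$, where $c$ is sufficiently large in terms of $\ell$. On every piece,*

$$f(\omega)=p(\omega)\,(1+\xi(\omega))\det(\widehat T(\omega)+i\delta I),\qquad p(\omega)>0,\quad|\xi(\omega)|\le\tfrac1{50}. \tag{4.3}$$

*Moreover, there is a $\Lambda\ge1$ with $\Lambda=O(n^{1/2}/\delta)$ such that on every window*

$$|\alpha_r|\le\Lambda\,|s\alpha_r-\beta_r|,\qquad 1\le s\le2. \tag{4.4}$$

*Proof.* On a window, $sX'-Y'=D(\omega)M_J(\omega)$, where $D(\omega)$ is diagonal with entries in $[1,\sqrt5\,]$. The perturbed pencil in (K2) is therefore $D(M_J+E')$, with

$$E'=D^{-1}(s\Delta X-\Delta Y),\qquad\|E'\|_F=O(n^{1/2}\eta).$$

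On a leaf of load zero, $E'$ is empty. In both cases let $E$ be given by Lemma 4.1. By Lemma 3.3, the sum of the singular values of $M^{-1}E$ is at most

$$N^{1/2}\|M^{-1}\|_2\|E\|_F=O(n\eta\log(2n)/\delta)=O(1/c).$$

Hence $\det(I+M^{-1}E)=1+O(1/c)$. Since $nu=O(1/c)$, Lemmas 3.3 and 4.1 give (4.3).

We also have $\|(M+E)^{-1}\|_2=O(1/\delta)$. By Lemma 4.1, the inverse of the perturbed pencil in (K2) has norm $O(1/\delta)$ for every $s\in[1,2]$. If $\alpha_r\ne0$, that pencil is singular at $\beta_r/\alpha_r$. Its leading coefficient has norm $O(n^{1/2})$, so $|s-\beta_r/\alpha_r|^{-1}=O(n^{1/2}/\delta)$. This is (4.4). $\square$

## 5. Algorithm for the inertia on the real line

It remains to follow the argument of $f$ and convert it to integers. On a window define, using the principal argument,

$$\psi_r(s)=\frac1\pi\arg\frac{s\alpha_r-\beta_r}{\alpha_r-\beta_r}.$$

The quotient traces a line segment that starts at $1$ and avoids $0$, so $\psi_r$ is continuous and monotone. If $\alpha_r\neq0$, then $\pi|\psi_r(s)|$ is the angle subtended by $[1,s]$ at $\beta_r/\alpha_r$. By (4.4), this point is at distance at least $1/\Lambda$ from $[1,2]$. Consequently

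$$|\psi_r'|\le\Lambda/\pi,\qquad|\psi_r|\le1-1/(\pi\Lambda). \tag{5.1}$$

**Algorithm 5.1** (inertia profile). *Given Hermitian $P$ and weights $W_j$, this algorithm computes a profile of $T$. The parameter $\delta$ is the least power of $2$ not smaller than $c\,n\eta\log2n$, with $c$ a sufficiently large constant depending on $\ell$.*

1. Form $X$ and $Y$, and compute $f$ on every piece as in section 4.
2. Approximate $\phi(0)$ by applying (K3) to $R_0^{-1}A_0R_0^{-1}$.
3. Bisect each window until every subinterval $[s,s']$ has computed variation $\sum_r|\psi_r(s')-\psi_r(s)|\le0.05$. Let $0=\omega_0<\omega_1<\cdots$ be the left endpoints of these subintervals and of the leaves of load zero.
4. Take the pieces from left to right. On each, compute $b=\pi^{-1}\arg f$ at the left endpoint. Choose its branch modulo $2$ nearest to the most recently computed phase value. For the $\omega_i$ belonging to this piece, compute $\widehat\phi_i=b+\sum_r\psi_r(s)$.
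5. Let $k$ be an integer nearest to $\widehat\phi_0$. For $i=1,2,\dots$, if $|\widehat\phi_i-k|>3/4$, record a crossing at $\mathrm{fl}(\omega_i^2)$ and reset $k$ to the integer nearest to $\widehat\phi_i$.
6. Repeat for $P(-\lambda)$. Join the two half-lines by unit steps at $0$.

**Theorem 5.2.** *There is an $\epsilon=O(n^3\eta\log2n)$, independent of $P$ and the weights, for which the following holds whenever $\epsilon\le1$.*

*For every Hermitian $P$ of the form (1.1) and all weights $W_j$, Algorithm 5.1, run in floating point arithmetic with routines satisfying* (K1)–(K3), *returns an $\epsilon$-profile of $T$ with $O(n)$ crossings. It uses $O(n^3+t^2n^2)$ operations, together with calls to* (K2) *whose orders satisfy $\sum m^3=O(tn^3)$.*

*An $\epsilon$-profile of $T-\chi I$, for any floating point $\chi$ with $|\chi|\le1/2$, can be obtained at the same cost.*

*Proof.* The $\epsilon$ obtained below exceeds $\delta$, so $\delta\le1$ and Theorem 4.2 applies. We treat the positive half-line first.

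*Rounding errors in the phases.* By (4.4), each $s\alpha_r-\beta_r$ is evaluated with relative error $O(\Lambda u)$. Since $\eta\ge Nu$, we have

$$N\Lambda u=O(1/c),\qquad N^2u=O(1/c). \tag{5.2}$$

Thus each $\psi_r$ is obtained modulo $2$ with error $O(\Lambda u)$.

The branch needs attention only if the computed value exceeds $3/4$ in modulus. In that case we choose the branch having the sign of $\psi_r'$, which is the sign of $-\operatorname{Im}(\alpha_r\bar\beta_r)$. This sign is computed correctly. Indeed, the subtended angle is obtuse, so $z=\beta_r/\alpha_r$ has real part in $[1,2]$ and $1/\Lambda\le|\operatorname{Im}z|\le1/2$. Therefore $|\operatorname{Im}(\alpha_r\bar\beta_r)|\ge|\alpha_r|^2/\Lambda$, while its rounding error is $O(u)|\alpha_r|^2$.

By (5.2), for large $c$ the total rounding error is at most $0.01$ in each $\widehat\phi_i$ and at most $0.02$ in each computed variation. The error in step 2 is $O(n\eta/\delta+n^2u)$, which is also at most $0.01$.

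*Cost.* By (5.1) and (5.2), a subinterval of length $2u$ has true variation at most $0.03$. Bisection therefore stops within $t$ levels, and all its endpoints are floating point numbers.

A subinterval that is split has true variation greater than $0.03$. A window of order $m$ has total variation less than $m$, so $O(m)$ subintervals are split at each level. The window thus costs $O(tm^2)$ operations. Summing by (4.2), and adding the other stages in Table 5.1, gives the stated cost.

*Accuracy of the phases.* By (4.3), on a piece the exact function $b+\sum_r\psi_r$ differs from $\phi$ by an even integer plus an error of at most $\pi^{-1}\arcsin(1/50)<0.007$. By continuity the even integer is constant on the piece. Since each $\psi_r$ is monotone, step 3 ensures that

$$|\phi(\omega)-\phi(\omega_i)|\le0.07+0.014<0.09,\qquad\omega\in[\omega_i,\omega_{i+1}]. \tag{5.3}$$

Here the last interval ends at $\infty$, and the endpoints $0$ and $\infty$ are included by continuity.

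Inductively, the phase value with which $b$ is compared in step 4 is within $0.11$ of $\phi$ at the left endpoint of the new piece. Step 4 therefore makes the even integer zero on every piece, and

$$|\widehat\phi_i-\phi(\omega_i)|\le0.02. \tag{5.4}$$

In particular, errors do not accumulate from piece to piece.

*The counts.* After $\omega_i$ has been processed in step 5, we have $|\widehat\phi_i-k|\le3/4$. By (5.3) and (5.4), $|\phi-k|\le0.86$ on $[\omega_i,\omega_{i+1}]$. Lemma 3.1 shows that $k$ is a $4n\delta$-count of $\widehat T$ throughout this interval.

Also $|\widehat\phi_{i+1}-k|\le0.88$, so every reset changes $k$ by one. Just after a reset $|\phi-k|<0.27$, and at the next reset $|\phi-k|>0.73$ for the same $k$. Between two resets, $\phi$ therefore takes a half-integer value. At such a point $\lambda=\omega^2$ is a zero of

$$\operatorname{Re}\det\bigl(P(\lambda)+i\delta\widehat W(\lambda)\bigr).$$

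This real polynomial has degree at most $n\ell$ and is nonzero at a reset. Hence there are at most $n\ell+1$ resets.

*Return to $T$.* Rounding $\omega_i^2$ moves a crossing by a relative amount at most $u$. Such a change in $\lambda$ changes $V$, and hence $\widehat T$, by $O(u)$. The counts are therefore $5n\delta$-counts of $\widehat T$ on the intervals actually returned.

Now $T=D\widehat TD$, where $D=(\widehat WW^{-1})^{1/2}$ is positive definite on $[0,\infty]$ and $\|D\|_2^2=O(n)$. By Ostrowski's theorem, each ordered eigenvalue of $T$ is the corresponding eigenvalue of $\widehat T$ times a factor in $(0,\|D\|_2^2]$. So we have $\epsilon$-counts of $T$ with

$$\epsilon=O(n^2\delta)=O(n^3\eta\log2n).$$

The same argument applies to $P(-\lambda)$. The two counts obtained at $0$ are both $\epsilon$-counts of $T(0)$, and so is every integer between them. This justifies step 6, which adds at most $n$ crossings.

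Finally, on each half-line $P-\chi W$ is a Hermitian polynomial. Forming its coefficients causes diagonal errors bounded by $O(u)W_j$, and the computed coefficients admit the weights $2W_j$. Applying the result just proved, and enlarging $\epsilon$ by a constant factor, gives the last assertion. $\square$

**Table 5.1.** *Operation count for Algorithm 5.1, for fixed degree.*

| Stage | Cost |
|---|---|
| Scaling and forming $X$, $Y$ | $O(n^2)$ |
| Deflation tree | $O(n^3)$ |
| Calls to (K2), counted as cubic | $O(tn^3)$ |
| Initial phase | $O(n^3+tn^2)$ |
| Following the phase | $O(t^2n^2)$ |

## 6. Detection and solution of hyperbolic problems

In this section $\epsilon$ is a power of $2$ for which Theorem 5.2 holds, and we assume that $\epsilon\le1/10$.

### 6.1. Arbitrary degree

Define the *margin* of $P$ by

$$\operatorname{mar}(P)=\sup_{\mu_0>\dots>\mu_\ell}\ \min_j\ \lambda_{\min}\bigl((-1)^jT(\mu_j)\bigr).$$

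By Lemma 2.3, $P$ is hyperbolic exactly when its margin is positive.

**Theorem 6.1.** *For Hermitian $P$, three runs of Algorithm 5.1 lead to one of the following outcomes.*

(a) *They establish that $\operatorname{mar}(P)\le3\epsilon$.*

(b) *They establish that $P$ is hyperbolic, and return points $\mu_0>\dots>\mu_\ell$ with $(-1)^jT(\mu_j)>\epsilon I$ and real numbers $\widehat\lambda_1,\dots,\widehat\lambda_{n\ell}$. Each $\widehat\lambda_i$ is exactly the $i$th largest eigenvalue of a hyperbolic polynomial of the form (2.2), with $|\theta|<\epsilon$ and $\theta$ depending on $i$.*

*Proof.* Compute $\epsilon$-profiles of $T-2\epsilon I$, $T+2\epsilon I$, and $T$.

Where the first has count $0$ we have $T>\epsilon I$, and its count must be $0$ wherever $T\ge3\epsilon I$. Where the second has count $n$ we have $T<-\epsilon I$, and its count must be $n$ wherever $T\le-3\epsilon I$.

These two sets are disjoint finite unions of closed intervals. Scan their endpoints from right to left for $\ell+1$ points that lie alternately in the two sets, beginning with the first. If there are none, then (a) holds. Otherwise we have the points $\mu_j$, and $P$ is hyperbolic by Lemma 2.3.

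In the latter case, Lemma 2.2 shows that the third profile has a $k$-crossing $\tau$ in $(\mu_j,\mu_{j-1})$ for every $j$ and $k$. Replacing $P$ by the associated $\widetilde P$ in (2.1) changes $T(\lambda)$ by at most $|\theta|<\epsilon$ in the $2$-norm, for every $\lambda$. The signs at the $\mu_j$ are therefore unchanged. By Lemma 2.3, $\widetilde P$ is hyperbolic and $\tau$ is its eigenvalue in the position determined by $j$ and $k$. $\square$

The case $\ell=1$ includes arbitrary graded Hermitian matrices. Let $F=DF_0D$, where $D>0$ is diagonal and the entries of $F_0$ are at most $1$ in modulus. Take $P(\lambda)=\lambda I-F$, $W_1=I$, and $W_0=D^2$. The margin is at least $1$, so outcome (b) occurs. Up to a factor $1\pm\theta$, each computed eigenvalue is the eigenvalue with the same index of $D(F_0+\theta I)D$, where $|\theta|<\epsilon$. No definiteness or diagonal dominance of $F_0$ is needed.

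### 6.2. Overdamped quadratics

For overdamped quadratics we can dispense with the margin, and the backward error becomes componentwise. Let $D_A,D_B,D_C$ denote the diagonal parts of $A,B,C$.

**Theorem 6.2.** *Let $Q(\lambda)=\lambda^2A+\lambda B+C$ with $A,B>0$, $C\ge0$, and $D_C>0$. One run of Algorithm 5.1 leads to one of the following outcomes.*

(a) *It establishes that $Q$ is not overdamped.*

(b) *It establishes that $\lambda^2A+\lambda(B+5\epsilon D_B)+C$ is overdamped, and returns $0\ge\widehat\lambda_1\ge\dots\ge\widehat\lambda_{2n}\ge-\infty$. Each $\widehat\lambda_i$ is an exact eigenvalue of*

$$\widetilde Q(\lambda)=\lambda^2(A-\theta D_A)+\lambda(B+\theta D_B)+(C-\theta D_C) \tag{6.1}$$

*for some $\theta\in[0,2\epsilon)$ depending on $i$.*

*Proof.* Use the weights $W_0=D_C$, $W_1=D_B$, $W_2=D_A$, and compute an $\epsilon$-profile of $T-\epsilon I$. Let $\mathcal I_k$ be the part of $[-\infty,0]$ covered by intervals with count at least $k$. Then $\theta_k<2\epsilon$ on $\mathcal I_k$, and $\theta_k>0$ on every interval with count less than $k$.

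If $Q$ is overdamped, then $Q(\mu)<0$ for some $\mu<0$, and every such $\mu$ belongs to $\mathcal I_n$. Hence (a) holds if $\mathcal I_n$ is empty.

Otherwise take $\mu\in\mathcal I_n$. It is finite and nonzero, since $T(0)$ and $T(-\infty)$ have unit diagonals. The diagonal entries of the inequality $Q(\mu)<2\epsilon W(\mu)$ give $(1-2\epsilon)W(\mu)<2|\mu|D_B$. Thus $Q(\mu)<5\epsilon|\mu|D_B$, and Lemma 2.3 gives the first assertion in (b).

For $k=1,\dots,n$ set

$$\widehat\lambda_k=\max\mathcal I_k,\qquad\widehat\lambda_{2n+1-k}=\min\mathcal I_k. \tag{6.2}$$

Each of these points either lies in an interval with count less than $k$, or equals $0$ or $-\infty$, where $T\ge0$. In every case $\theta=\theta_k$ lies in $[0,2\epsilon)$ at that point. Finally, $Q-\theta W$ coincides with (6.1) for $\lambda\le0$. $\square$

The perturbation (6.1) preserves symmetry and sparsity and changes no off-diagonal entry. To obtain a forward error bound, suppose that $Q$ is overdamped with $C>0$. Let $\kappa$ be the least number such that

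$$D_A\le\kappa A,\qquad D_B\le\kappa B,\qquad D_C\le\kappa C,$$

and measure the distance from critical damping by

$$g=\min_{x\ne0}\Bigl(1-\frac{4(x^*Ax)(x^*Cx)}{(x^*Bx)^2}\Bigr)\in(0,1).$$

The number $\kappa$ is unchanged when $A$, $B$, and $C$ undergo three different diagonal congruences.

**Corollary 6.3.** *Let $Q$ be overdamped with $C>0$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_{2n}$. If $20\epsilon\kappa\le g$, then the numbers (6.2) satisfy*

$$\frac{|\widehat\lambda_i-\lambda_i|}{|\lambda_i|}\le\frac{8\epsilon\kappa}{\sqrt g},\qquad i=1,\dots,2n.$$

*Proof.* Fix $i$ and the corresponding $\widetilde Q$, and put $\zeta=2\epsilon\kappa\le g/10$. For $x\ne0$ and $0\le s\le1$ write

$$x^*\bigl((1-s)Q(\lambda)+s\widetilde Q(\lambda)\bigr)x=a_s\lambda^2+b_s\lambda+c_s.$$

Each coefficient changes by a relative amount at most $\zeta$. Therefore

$$1-\frac{4a_sc_s}{b_s^2}\ge1-(1-g)\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^2\ge g-5\zeta\ge\frac g2,$$

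and $\widetilde Q$ is overdamped.

Take $\mu<0$ with $Q(\mu)<0$. Then $\mu\in\mathcal I_n$, and $\widetilde Q(\mu)<0$ because $\theta\ge0$. By (6.2), $\widehat\lambda_k\ge\mu\ge\widehat\lambda_{2n+1-k}$. Lemma 2.3 now identifies $\widehat\lambda_i$ as the $i$th largest eigenvalue of $\widetilde Q$.

Either root $r_s$ of the scalar quadratic satisfies $a_sr_s^2+c_s=b_s|r_s|$. Differentiation with respect to $s$ gives

$$\Bigl|\frac{r_s'}{r_s}\Bigr|\le\frac{\zeta}{1-\zeta}\cdot\frac{2b_s}{(b_s^2-4a_sc_s)^{1/2}}\le\frac{3.15\,\zeta}{\sqrt g}.$$

Let $p_+(x)>p_-(x)$ be the roots of $x^*Q(\lambda)x$. Duffin's principle [8] (see also [17]) states that, for $k=1,\dots,n$,

$$\lambda_k=\max_{\dim S=k}\ \min_{0\ne x\in S}p_+(x),\qquad\lambda_{n+k}=\max_{\dim S=k}\ \min_{0\ne x\in S}p_-(x).$$

Applying it to both $Q$ and $\widetilde Q$ yields $|\log(\widehat\lambda_i/\lambda_i)|\le3.15\,\zeta/\sqrt g\le0.315$. The relative error is therefore at most $4\zeta/\sqrt g$. $\square$

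This extends to overdamped quadratics the kind of accuracy known for positive definite matrices [4] and pencils [7]. The bound involves neither the norms of the coefficients nor the spread of the eigenvalues, and heavy damping improves it.

## 7. Concluding remarks

The argument never requires a transformation to preserve Hermitian structure. The imaginary shift $i\delta$ dominates the unstructured rounding errors, and the phase of a determinant recovers real eigenvalues together with their indices. This is what allows unitary equivalences to replace possibly ill conditioned congruences.

Some limitations remain. The cubic operation count relies on the customary count for QZ, although the error analysis holds for any solver satisfying (K2). The factor $n^3\log2n$ in $\epsilon$ is a worst case bound, and the $t$ calls per band make the method more expensive than that of [11] on well scaled problems. We have not tested the algorithm numerically. Finally, we have not shown that a single Hermitian perturbation accounts for all the computed eigenvalues simultaneously.
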